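# EXACT LOCAL OPTIMA OF WELL-CONDITIONED QUADRATIC BILEVEL PROGRAMS WITH SMOOTHED COMPLEXITY $N^{n^{o(1)}}$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a randomized algorithm that computes an exact, strict local optimum of a quadratic bilevel program whose linear data carry Gaussian noise of standard deviation $\sigma$. The leader's objective may be indefinite. We assume that the leader's constraints do not involve the follower's variables and that the problem is well conditioned. This means that a number $\beta$ bounds the data, the solutions, the inverse feasibility margin and the sensitivity of the convex follower. With $n$ leader variables and $N$ variables and constraints in all, the algorithm fails with probability at most $\varepsilon$ and takes $(\beta N/(\sigma\varepsilon))^{O(8^{\sqrt{\log_2 n}})}$ steps. A step is a real arithmetic operation, a random draw or a convex quadratic subproblem. The exponent is $n^{o(1)}$. Without noise, finding a local optimum is NP-hard even when $\beta$ is polynomial in $N$.

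**Key words.** Bilevel programming, quadratic programming, local optimum, smoothed analysis, isolation

## 1. Introduction

In a bilevel program, a leader optimizes subject to the optimal reaction of a follower. Global optimization is NP-hard, so descent methods aim at a local optimum. Vicente, Savard and Júdice [2] proposed such methods for quadratic problems. Han, Liu and Wang [1] showed that steepest descent can converge to a point that is not locally optimal. They replaced the line search by a minimization over a face of a polyhedron, and obtained finite termination at a local optimum when the leader's objective is convex. Their bound on the number of iterations is the number of feasible faces, which can be exponential.

Later work showed that no efficient method should be expected in the worst case. Finding a local optimum is NP-hard for linear bilevel programs (Prokopyev and Ralphs [3]) and for quadratic programs over polytopes (Ahmadi and Zhang [4]). Sugishita and Carvalho [5] gave a polynomial algorithm for linear problems with one leader variable. Degeneracy, which makes local optimality hard to recognize, disappears under perturbation [6]. It is therefore natural to ask how quickly a local optimum of a randomly perturbed instance can be found, in the sense of Spielman and Teng [7]. Smoothed bounds are known for discrete local search, notably for maximum cuts [8, 9]. There a move changes a variable by a whole unit, whereas a move between faces can be arbitrarily short. We know of no published smoothed bound for exact local optima of bilevel programs.

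We prove such a bound for well-conditioned quadratic bilevel programs without coupling constraints (Definition 2.2). With condition bound $\beta$, noise $\sigma$ and failure probability $\varepsilon$, a strict local optimum of the perturbed instance is found in

$$\Big(\frac{\beta N}{\sigma\varepsilon}\Big)^{O\left(8^{\sqrt{\log_2 n}}\right)} \tag{1}$$

steps. If $\beta$, $1/\sigma$ and $1/\varepsilon$ are polynomial in $N$, this is $2^{N^{o(1)}}$, and so is eventually below $2^{N^\gamma}$ for every $\gamma>0$. The leader's objective need not be convex. In particular, the result covers indefinite quadratic programming over a well-conditioned polytope.

The proof has two parts. The first is an algorithmic isolation lemma. We run an improvement procedure along a random walk of objectives that ends at the given one, and obtain a point that the procedure can hardly move. The second part shows that, once the output is confined in this way, the remaining noise removes most of its nearly active constraints. The first part applies to the algorithm's own recursive calls. This allows the second part to be repeated, and $O(1+\sqrt{\log n})$ repetitions remove all such constraints.

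Several ingredients have precedents. Isolation of a *global* optimum by random costs goes back to Mulmuley, Vazirani and Vazirani [10], and was used in smoothed analysis by Beier and Vöcking [11]. Devroye, Lugosi and Neu [12] used random-walk perturbations to make an online decision change rarely. The control of adaptive choices through noisy copies and short descriptions is familiar from adaptive data analysis [13].

Section 2 reduces the problem to minimization over a union of faces. Section 3 shows that our assumptions alone do not make it easy. Section 4 states the algorithm, Section 5 proves (1), and Section 6 discusses its limits.

## 2. Preliminaries

We study the problem (QBP):

$$\min_{x,y}\ F(x,y)=\frac12\begin{bmatrix}x\\y\end{bmatrix}^TC\begin{bmatrix}x\\y\end{bmatrix}+c_1^Tx+c_2^Ty\qquad\text{s.t. } A_1x\le b_1,$$

where $y$ solves

$$\min_y\ \tfrac12y^TQy+y^TSx+d^Ty\qquad\text{s.t. } A_2x+B_2y\le b_2 .$$

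Here $x\in\mathbb R^n$, $y\in\mathbb R^m$, $b_1\in\mathbb R^p$, $b_2\in\mathbb R^q$ and $N=n+m+p+q$. The matrix $C$ is symmetric, and $Q$ is symmetric positive semidefinite. Bounds on variables are included among the inequalities. Unmarked norms are Euclidean or spectral.

The instance is *$\sigma$-perturbed*, for $0<\sigma\le1$, if the entries of $c_1,d,b_1,b_2$ are independent Gaussian variables with arbitrary means and variance $\sigma^2$. All other data are fixed. The algorithm sees the perturbed data but not the means.

A *step* is an arithmetic operation or comparison on real numbers, a Gaussian or uniform random draw, or the solution of a convex quadratic program with $O(N)$ variables and constraints.

**Definition 2.1.** A feasible point of (QBP) is a *strict local optimum* if $F$ is larger at every other feasible point in some neighborhood of it.

**Definition 2.2.** Let $\beta\ge1$. Let $U$ be the set of $(x,d',b_1',b_2')$ with $\|(d',b_1',b_2')-(d,b_1,b_2)\|_\infty\le1/\beta$ and $A_1x\le b_1'$. The instance is *$\beta$-regular* if (a) holds and at least one of (b), (c) holds.

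(a) All matrices and vectors in the data have norm at most $\beta$. Some $x$ satisfies every inequality of $A_1x\le b_1$ with slack at least $1/\beta$. Also $\|x\|\le\beta$ on $U$.

(b) On $U$ the follower has a unique Karush–Kuhn–Tucker (KKT) pair $(y,u)$. It has norm at most $\beta$ and is $\beta$-Lipschitz on $U$.

(c) $Q=0$ and $S=0$. On the part of $U$ where $d'=d$, the follower's solution set is nonempty, lies in the ball $\|y\|\le\beta$, and is $\beta$-Lipschitz in the Hausdorff distance.

Two standard situations give regularity with $(\beta N)^{O(1)}$ in place of $\beta$, provided (a) holds.

In the first, $Q\succeq I/\beta$, the follower is feasible on $U$, and the active rows of $B_2$ are independent with least singular value at least $1/\beta$. An example is $B_2=-I$. Each active set then gives an affine formula for $(y,u)$ with coefficients of norm $O(\beta^{O(1)})$. A segment in the convex set $U$ is covered by finitely many closed intervals on which such a formula is valid. This gives (b).

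In the second, $Q=0$, $S=0$, the solution sets are nonempty and bounded as in (c), and every nonsingular submatrix of $B_2$ has an inverse with entries at most $\beta$ in absolute value. Totally unimodular matrices have the last property. By [14, Theorem 10.5], the solution set is then $m\beta$-Lipschitz in the right-hand side for the maximum norm. This gives (c).

Following [1], we regard the feasible set as a union of faces. Fix the following objects:

- an affine subspace $Z\subset\mathbb R^\ell$ and a matrix $G$ with rows $G_1,\dots,G_M$;
- a quadratic function $f$ on $\mathbb R^\ell$;
- a family $\mathcal S$ of subsets of $\{1,\dots,M\}$ that is closed under taking supersets.

Write $x(z)$ for the first $n$ coordinates of $z$, and put $\Gamma=M+\ell$. For $\theta=(b,c)\in\mathbb R^M\times\mathbb R^n$ define

$$I_b(z)=\{i:G_iz=b_i\},\qquad D(b)=\{z\in Z: Gz\le b,\ I_b(z)\in\mathcal S\},\qquad f_c(z)=f(z)+c^Tx(z).$$

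Problem (FP) is to minimize $f_c$ over $D(b)$. We are also given *restoration maps* $R_b:\mathbb R^\ell\to\mathbb R^\ell$. For (FP), evaluating $R_b$ or testing membership in $\mathcal S$ counts as a step. All subroutines are measurable and break ties by fixed rules.

**Definition 2.3.** Let $\kappa\ge1$. A set $\mathcal B\subset\mathbb R^M$ is *$\kappa$-stable* if $\|G\|\le\kappa$ and the following hold for all $b,b'\in\mathcal B$.

(S1) If $z\in D(b)$ and $z'\in D(b')$, then $\|z\|\le\kappa$ and $|f(z)-f(z')|\le\kappa\|z-z'\|$.

(S2) If $z,z'\in D(b)$, then $\|z-z'\|\le\kappa\|x(z)-x(z')\|$.

(S3) $R_b$ takes values in $D(b)$, and $\|R_b(z')-z'\|\le\kappa\|b-b'\|$ for $z'\in D(b')$.

We call $\theta=(b,c)$ *$\kappa$-stable* if $\|c\|\le\kappa$ and the cube $\{b':\|b'-b\|_\infty\le1/\kappa\}$ is $\kappa$-stable.

**Theorem 2.1.** Let (QBP) be $\sigma$-perturbed, with matrices of norm at most $\beta$, and let $0<\varepsilon<1$. It can be written as an instance of (FP), with the same $n$ and with $M,\ell\le2N$, so that the following hold.

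(i) Conditionally on a random vector that determines $Z,G,f,\mathcal S$ and the restoration maps, $\theta$ is Gaussian with covariance at least $\sigma^2I/(2\beta^2)$.

(ii) Outside an event of probability $\varepsilon/2$, $\beta$-regularity implies that $\theta$ is $\kappa$-stable with $\kappa=(\beta N/\varepsilon)^{O(1)}$, and that strict local minimizers of (FP) give strict local optima of (QBP).

(iii) Restorations and membership tests take $N^{O(1)}$ steps.

*Proof.* Put $c=c_1$ and $f=F-c_1^Tx$. Restoration will project $x$ onto the leader's polyhedron and then solve the follower's problem.

We first bound the projection. Assume (a), and let $b_1',b_1''$ be within $1/(2\beta)$ of $b_1$ in the maximum norm. Some $x^\circ$ satisfies $A_1x^\circ\le b_1'$ with all slacks at least $1/(2\beta)$. Suppose $A_1x\le b_1''$, and put $\lambda=\min\{1,2\beta\|b_1'-b_1''\|\}$. Then $(1-\lambda)x+\lambda x^\circ$ is feasible for $b_1'$. Hence

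$$\operatorname{dist}\big(x,\{x':A_1x'\le b_1'\}\big)\le4\beta^2\|b_1'-b_1''\|. \tag{2}$$

*Case 1: $Q=0$ and $S=0$.* Here (b) implies (c). Condition on $d$. Take $z=(x,y)$, $Z=\mathbb R^{n+m}$ and $b=(b_1,b_2)$, with the inequalities of (QBP). Let $I\in\mathcal S$ when $-d$ lies in the cone generated by the rows of $B_2$ indexed by $I$. Then $D(b)$ is the feasible set of (QBP).

Almost surely $d$ lies in no proper subspace spanned by rows of $B_2$. The follower's solution is then unique whenever it exists. Thus (S1)–(S3) follow from (a), (c) and (2).

*Case 2: all other instances.* Draw $a\sim\mathcal N(0,(\sigma/\beta)^2I_q)$, put $d^\circ=d+B_2^Ta$, and condition on $d^\circ$. Take $z=(x,y,v)$ and

$$Z=\{z:Qy+Sx+d^\circ+B_2^Tv=0\}.$$

The inequalities are $A_1x\le b_1$, $A_2x+B_2y\le b_2$ and $-v\le a$, so $b=(b_1,b_2,a)$. Let $I\in\mathcal S$ when, for each $i\le q$, it contains the $i$-th inequality of the second or the third group.

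For any $b'=(b_1',b_2',a')$, the substitution $u=v+a'$ identifies $D(b')$ with the KKT formulation of (QBP) for the data $(d^\circ-B_2^Ta',b_1',b_2')$. The map $R_{b'}$ uses these data and returns $v=u-a'$.

The conditional covariance of $a$ is $\sigma^2(\beta^2I+B_2B_2^T)^{-1}$, which proves (i). By Markov's inequality, $\|a\|\le2\sqrt N/\varepsilon$ with probability at least $1-\varepsilon/2$. On this event (S1)–(S3) follow from (a), (b) and (2), with $\kappa$ a large fixed power of $\beta N/\varepsilon$. Finally, (b) makes $(x,y,v)\mapsto(x,y)$ a homeomorphism from $D(b)$ onto the feasible set of (QBP).

In both cases (iii) is immediate. ∎

We next describe the elementary descent operation. Put $Z_I(b)=\{z\in Z:G_Iz=b_I\}$. If this space is nonempty and $f$ is strictly convex on it, let $z_I(\theta)$ be the minimizer of $f_c$ there. This includes the case where the space is a single point.

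A point $w\in D(b)$ is *basic* if $w=z_I(\theta)$ for $I=I_b(w)$. A basic point is determined by its active set. Moreover, $z_I(\theta)$ does not depend on $b_i$ for $i\notin I$.

**Lemma 2.1.** Let $\{b\}$ be $\kappa$-stable and let $z\in D(b)$. In $\Gamma^{O(1)}$ steps one can compute basic points $w,w'$ with $f_c(w')\le f_c(w)\le f_c(z)$. For $\theta$ outside a fixed Lebesgue null set, $w=w'$ implies that $w$ is a strict local minimizer of (FP).

*Proof.* This is a standard active-set construction. Let $H$ be the Hessian of $f$, and let $I=I_b(z)$.

If $f$ is strictly convex on $Z_I(b)$, move toward $z_I(\theta)$ until it is reached or another constraint becomes active. Otherwise choose a nonzero direction in $Z_I(b)$ with nonpositive curvature and nonpositive slope. Follow it until another constraint becomes active, which must happen because $D(b)$ is bounded. After at most $M+1$ such moves we reach a basic point $w$.

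Now let $I=I_b(w)$. If the rows $G_i$, $i\in I$, are dependent on the direction space of $Z$, put $w'=w$. This can happen only for $b$ in a finite union of proper affine subspaces.

Otherwise, for each $i\in I$ there is a unique direction $h_i$ parallel to $Z$ such that:

- $G_ih_i=-1$, and $G_kh_i=0$ for $k\in I\setminus\{i\}$;
- $h_i$ is $H$-orthogonal to the direction space of $Z_I(b)$.

It depends only on $I$ and $i$. Put $\lambda_i=\nabla f(w)^Th_i+c^Tx(h_i)$, and call $i$ *free* if $I\setminus\{i\}\in\mathcal S$. For free $i$ and small $t>0$ we have $w+th_i\in D(b)$.

If some free $i$ has $\lambda_i<0$, minimize $f_c$ along the feasible part of this ray and pass to a basic point $w'$ as above. Then $f_c(w')<f_c(w)$. If there is no such $i$, put $w'=w$.

For free $i$, (S2) gives $x(h_i)\ne0$. The quantity $\nabla f(\cdot)^Th_i$ is constant on $Z_I(b)$, so its value does not depend on $c$. Thus $\lambda_i=0$ only on a null set of $\theta$. Outside these finitely many null sets, $w=w'$ implies $\lambda_i>0$ for every free $i$.

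Any point of $D(b)$ near $w$ has the form $w+h_0+\sum_{i\in I}s_ih_i$, where $h_0$ is parallel to $Z_I(b)$ and $s_i\ge0$. Since $\mathcal S$ is closed under supersets, $s_i>0$ only for free $i$. The value of $f_c$ there exceeds $f_c(w)$ by

$$\tfrac12h_0^THh_0+\sum_i\lambda_is_i+O\Big(\big(\textstyle\sum_is_i\big)^2\Big).$$

This is positive at all nearby points other than $w$. ∎

## 3. An Observation

Regularity does not make local optimization easy, and noise does not make global optimization easy. The following example shows both facts. It adapts the scaling argument of [3, 4].

**Example 3.1.** Take a graph with edge set $E$ and an integer $1\le K\le|E|$. The leader chooses $t\le1$ and, for each vertex $i$, a number $x_i\in[-t,t]$. For each ordered pair $(i,j)$ of adjacent vertices, the follower minimizes $\frac12y_{ij}^2-y_{ij}(x_i-x_j)$ over $y_{ij}\ge0$. The leader minimizes $F=(2K-1)t-\sum y_{ij}$.

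Here $Q=I$ and $B_2=-I$, so the instance is $N^{O(1)}$-regular. On the feasible set,

$$F=(2K-1)t-\sum_{\{i,j\}\in E}|x_i-x_j|.$$

For fixed $t$, the largest value of the sum is $2t$ times the size of a maximum cut.

If every cut has fewer than $K$ edges, then $F\ge t$. Scaling toward the origin improves every other feasible point, so the origin is the only local optimum. If some cut has at least $K$ edges, then $F\le-t$ along a ray, and the origin is not a local optimum. Finding any local optimum is therefore NP-hard.

The global value is $0$ in the first case and at most $-1$ in the second. By (2) and the Lipschitz dependence of $y$, a small change in the data changes this value by at most $N^{O(1)}$ times as much. The gap therefore survives with high probability when $\sigma$ is a sufficiently small inverse power of $N$. So global optimization of the perturbed instance remains NP-hard under randomized reductions.

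## 4. A Randomized Descent Algorithm

We state the algorithm for (FP). It is given $\kappa\ge1$ and $\sigma,\varepsilon\in(0,1]$. Let $C_0$ be a sufficiently large absolute constant, and put

$$L=\Big\lceil\Big(\frac{\kappa\Gamma}{\sigma\varepsilon}\Big)^{C_0}\Big\rceil,\qquad \delta_0=\frac1L .$$

Let $J$ be the least positive integer with $8^{J(J-1)/2}\ge8n$. For $1\le j\le J$ put

$$\delta_j=\delta_{j-1}^{12},\qquad \eta_j=\delta_{j-1}^{8},\qquad T_j=1/\delta_j .$$

These choices give

$$\eta_j\sqrt{T_j}=\delta_{j-1}^2,\qquad \frac1{\eta_jT_j}=\frac{\delta_j}{\eta_j}=\delta_{j-1}^4. \tag{3}$$

**Algorithm 4.1.** Compute $(w,w')=\mathrm{Search}_1(\theta,0)$ and output $w$. For $\theta=(b,c)$, the procedure $\mathrm{Search}_j(\theta,z)$ is as follows. All its random draws are independent.

*Step 0.* If $j=J+1$, apply Lemma 2.1 to $\theta$ and $R_b(z)$, and return $(w,w')$.

*Step 1.* Draw standard Gaussian vectors $g\in\mathbb R^{M+n}$ and $\xi^0,\dots,\xi^{T_j-1}\in\mathbb R^n$. Draw $\tau$ uniformly from $\{0,\dots,T_j-1\}$. Put

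$$(\tilde b,\tilde c)=\theta-\delta_jg,\qquad c^0=\tilde c-\eta_j\sum_{t<\tau}\xi^t,\qquad c^{t+1}=c^t+\eta_j\xi^t,\qquad z^0=R_{\tilde b}(z).$$

*Step 2.* For $t=0,\dots,\tau-1$, draw a standard Gaussian vector $g^t\in\mathbb R^{M+n}$ and compute the pair

$$W^t=\mathrm{Search}_{j+1}\big((\tilde b,c^t)+\delta_jg^t,\ z^t\big).$$

Let $z^{t+1}$ minimize $f_{c^{t+1}}$ among $z^0$, $z^t$ and the two points $R_{\tilde b}(w)$, $w\in W^t$.

*Step 3.* Return $\mathrm{Search}_{j+1}(\theta,z^\tau)$.

If a subproblem has no solution, the run stops and counts as a failure.

Step 1 makes a noisy copy of the data and a random walk of costs that ends at $c^\tau=\tilde c$. Step 2 runs the next procedure on trial instances and sees $\theta$ only through this copy.

Suppose a trial call returns a distant point of nearly equal or lower value. With probability about one half, the next increment of the cost makes that point noticeably better. The total gain is bounded, so this can happen only rarely. The call in Step 3 is statistically almost indistinguishable from a trial call. Its output must therefore lie close to $z^\tau$ with high probability.

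## 5. Smoothed Complexity

Let $\theta$ be Gaussian with covariance at least $\sigma^2I$. We write $A\lesssim B$ if $A\le(\kappa\Gamma)^{C_1}B$, where $C_1$ is an absolute constant independent of $C_0$. We set up the analysis, prove four lemmas, and then state the main results.

Since $\delta_0\le\sigma$, we may write $\theta=\bar\theta+\delta_0g_0$, where $g_0$ is standard Gaussian and independent of $\bar\theta=(\bar b,\bar c)$. Let $\mathcal B$ be the cube of radius $1/(2\kappa)$ about $\bar b$. Call $\bar\theta$ *good* if $\mathcal B$ is $\kappa$-stable and $\|\bar c\|\le\kappa+1$.

Regard all random numbers as drawn in advance. The calls of $\mathrm{Search}_j$ use at most $T_1\cdots T_j\le\delta_j^{-2}$ vectors $g$ and $g^t$. We say that these have level $j$, and that $g_0$ has level $0$. Let $\mathcal E$ be the event that, for every $j$, all entries of all vectors of level $j$ are at most $\delta_j^{-1/2}$ in absolute value. Then

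$$\Pr(\mathcal E^c)\le\sum_{j=0}^J2\Gamma\delta_j^{-2}e^{-1/(2\delta_j)}\lesssim1/L. \tag{4}$$

On $\mathcal E$, every right-hand side in the run is within $2\sum_j\delta_j^{1/2}\le1/(2\kappa)$ of $\bar b$ in the maximum norm. It therefore lies in $\mathcal B$. Also, on $\mathcal E$, stability of $\theta$ implies that $\bar\theta$ is good.

In the four lemmas we condition on a good $\bar\theta$. For the analysis only, a subroutine given a right-hand side outside $\mathcal B$ uses the nearest point of $\mathcal B$ instead, and $D(\cdot)$ is read in the same way. This changes nothing on $\mathcal E$. Projection onto $\mathcal B$ is nonexpansive, so (S1)–(S3) now hold for all right-hand sides.

The *main calls* are the initial call and those reached from it through Step 3 alone. They all receive $\theta$ and return the same pair $W$. In the $j$-th main call, let $\tilde\theta_j=(\tilde b_j,\tilde c_j)$ be the noisy copy and let $\tilde z_j=z^\tau$.

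Let $\mathcal H_j$ be the $\sigma$-field generated by $\bar\theta,\tilde\theta_1,\dots,\tilde\theta_j$ and the random numbers used in Steps 1 and 2 of the first $j$ main calls. We include the numbers used inside their trial calls, but exclude the $j$ vectors $g$ of the main calls themselves. Then $\tilde z_j$ is $\mathcal H_j$-measurable. Given $\mathcal H_j$, the coordinates of $\theta$ are independent Gaussian variables with variance

$$s_j^2=\Big(\sum_{i=0}^j\delta_i^{-2}\Big)^{-1}\ge\delta_j^2/4. \tag{5}$$

The first lemma says that a trial call can raise the objective only slightly.

**Lemma 5.1.** Fix $1\le j\le J$, $\theta^\circ=(b^\circ,c^\circ)$ and $z\in D(b^\circ)$. Let $W^\circ=\mathrm{Search}_{j+1}(\theta^\circ+\delta_jg,z)$, where $g$ is standard Gaussian. Then

$$\mathbb E\max_{w\in W^\circ}\big[f_{c^\circ}(R_{b^\circ}(w))-f_{c^\circ}(z)\big]_+\lesssim(1+\|c^\circ\|)\,\delta_j .$$

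*Proof.* Follow this call through its successive Steps 3. Let $\zeta$ be the largest distance from $\theta^\circ$ of its input data and of the noisy copies made along this chain. Then $\mathbb E\zeta\le\sqrt\Gamma\sum_{i\ge j}\delta_i\lesssim\delta_j$.

Along the chain, $z$ is transformed into $R_{b^\circ}(w)$ by at most $2J+3$ operations of two kinds.

The first kind is a restoration between right-hand sides at most $2\zeta$ apart. By (S1) and (S3), it raises $f_{c^\circ}$ by at most $2\kappa(\kappa+\|c^\circ\|)\zeta$.

The second kind is a passage from $z^0$ to $z^\tau$, or an application of Lemma 2.1. It does not raise $f_{c'}$, for some $c'$ with $\|c'-c^\circ\|\le\zeta$. For the passage to $z^\tau$, this holds because $z^0$ is always a candidate and $c^\tau=\tilde c$. Such an operation raises $f_{c^\circ}$ by at most $2\kappa\zeta$.

Summing and using $J\le n+2$ proves the lemma. ∎

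**Lemma 5.2 (isolation).** For $1\le j\le J$,

$$\Pr\Big(\max_{w\in W}\|w-\tilde z_j\|>\delta_{j-1}^3\Big)\lesssim\delta_{j-1}.$$

*Proof.* Consider the $j$-th main call, and write $T=T_j$ and $\eta=\eta_j$.

We first compare it with a process that runs forward in time. Put $\vartheta=(\tilde b,c^0)$. Then $\theta=\vartheta+\Delta$, where

$$\Delta=\delta_jg+\Big(0,\ \eta\sum_{t<\tau}\xi^t\Big).$$

Given $\mathcal H_{j-1}$, the law of $\theta$ is $\mathcal N(\mu,s_{j-1}^2I)$ for some $\mu$. The random numbers drawn from the start of this call onward are independent of $\theta$ and $\mathcal H_{j-1}$. Given these numbers as well, $\vartheta$ has law $\mathcal N(\mu-\Delta,s_{j-1}^2I)$.

Define a second experiment by drawing $\vartheta$ from $\mathcal N(\mu,s_{j-1}^2I)$ instead, and putting $\theta=\vartheta+\Delta$. Two Gaussian laws with covariance $s^2I$ and means differing by $\Delta$ have total variation distance at most $\|\Delta\|/(2s)$. By (3) and (5), the distance between the two experiments is at most

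$$\frac{\mathbb E\|\Delta\|}{\delta_{j-1}}\le\frac{\sqrt\Gamma\,(\delta_j+\eta\sqrt T)}{\delta_{j-1}}\lesssim\delta_{j-1}. \tag{6}$$

It therefore suffices to treat the second experiment.

In that experiment, $g$, $\tau$ and the $\xi^t$ are independent of $\vartheta$ and $\mathcal H_{j-1}$. Step 3 calls $\mathrm{Search}_{j+1}$ with data $(\tilde b,c^\tau)+\delta_jg$, exactly as a trial call at time $\tau$ would. Thus we may run Step 2 for all $t=0,\dots,T-1$ and choose $\tau$ independently afterwards. The pair $(\tilde z_j,W)$ has the law of $(z^\tau,W^\tau)$. Moreover, $\xi^t$ is independent of $(\tilde b,c^t,z^t,W^t)$.

The vector $c^0$ has law $\mathcal N(\bar c,\delta_0^2I)$ and $\eta^2T\le1$. Hence $\mathbb E\|c^t\|\lesssim1$ for all $t\le T$.

Put $V^t=f_{c^t}(z^t)$. Of the two points $R_{\tilde b}(w)$, $w\in W^t$, let $\hat w^t$ be one that maximizes the length of

$$X^t=x(\hat w^t)-x(z^t).$$

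Put $e^t=[f_{c^t}(\hat w^t)-V^t]_+$. Lemma 5.1, applied conditionally on the past, gives $\mathbb Ee^t\lesssim\delta_j$.

Both $z^t$ and $\hat w^t$ are candidates for $z^{t+1}$. Therefore

$$V^{t+1}\le V^t+\eta\langle\xi^t,x(z^t)\rangle+e^t+\eta\min\{0,\langle\xi^t,X^t\rangle\}.$$

Taking expectations and using the independence of $\xi^t$, we obtain

$$\frac{\eta}{\sqrt{2\pi}}\,\mathbb E\|X^t\|\le\mathbb E(V^t-V^{t+1})+\mathbb Ee^t. \tag{7}$$

By (S1),

$$\mathbb E(V^0-V^T)\le2\kappa^2+\kappa\,\mathbb E(\|c^0\|+\|c^T\|)\lesssim1 .$$

Average (7) over $t$ and use (3). This gives

$$\mathbb E\|X^\tau\|\lesssim\frac1{\eta T}+\frac{\delta_j}{\eta}=2\delta_{j-1}^4 .$$

For either $w\in W^t$, conditions (S3) and (S2) give

$$\|w-z^t\|\le\|w-R_{\tilde b}(w)\|+\|R_{\tilde b}(w)-z^t\|\le\kappa\delta_j\|g^t\|+\kappa\|X^t\|.$$

Thus $\mathbb E\max_{w\in W^\tau}\|w-z^\tau\|\lesssim\delta_{j-1}^4$. Markov's inequality and (6) finish the proof. ∎

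We now count nearly active constraints. For the given right-hand side $b$, put

$$\nu_j(z)=\#\{i:0<b_i-G_iz\le\delta_j^2\},\qquad k_j=\Big\lceil\frac{8n}{8^{j(j+1)/2}}\Big\rceil .$$

Then $k_0=8n$, $8^jk_j\ge k_{j-1}$ and $k_{J-1}=1$.

**Lemma 5.3.** The probability that $b\in\mathcal B$ and some $z\in D(b)$ has $\nu_0(z)\ge k_0$ is at most $1/L$.

*Proof.* Fix a set $K$ of $8n$ indices. Condition on the $b_i$ with $i\notin K$, which we may assume lie in the ranges allowed by $\mathcal B$. Define $b'\in\mathcal B$ by $b_i'=b_i$ for $i\notin K$ and $b_i'=\bar b_i+1/(2\kappa)$ for $i\in K$. The set $D(b')$ does not depend on $b_K$.

Suppose that $b\in\mathcal B$, that $z\in D(b)$, and that $0<b_i-G_iz\le\delta_0^2$ for all $i\in K$. Passing from $b$ to $b'$ only loosens inactive constraints, so $z\in D(b')$.

Partition $D(b')$ according to the cube of side $\delta_0^2$ that contains $x(z)$. There are at most $(3\kappa L^2)^n$ parts. By (S2), each has diameter at most $\kappa\sqrt n\,\delta_0^2$.

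For $z$ to lie in a specified part, every $b_i$ with $i\in K$ must lie in a specified interval of length $(\kappa^2\sqrt n+1)\delta_0^2$. These variables are independent, with densities at most $1/\delta_0$. Summing over the parts and over $K$ bounds the probability by

$$(3\kappa L^2)^n\Big(\frac{M(\kappa^2\sqrt n+1)}{L}\Big)^{8n}\le L^{3n}L^{-4n}\le\frac1L .\qquad∎$$

For $1\le j\le J$ define

$$\mathcal A_j=\{i:(\tilde b_j-G\tilde z_j)_i\le\delta_{j-1}^2/2\},\qquad \mathcal F_j=\{I\subset \mathcal A_j:|\mathcal A_j\setminus I|<k_{j-1}\}.$$

Both are $\mathcal H_j$-measurable.

**Lemma 5.4.** Let $1\le j\le J-1$. With probability at least $1-1/L$, every $I\in\mathcal F_j$ for which $z_I(\theta)$ exists satisfies $\nu_j(z_I(\theta))<k_j$.

*Proof.* Condition on $\mathcal H_j$. The family $\mathcal F_j$ is then fixed, and it has at most $(M+1)^{k_{j-1}-1}\le L^{k_{j-1}-1}$ members.

Fix a member $I$ and condition also on $b_I$ and $c$. This determines whether $z_I(\theta)$ exists and, if so, its value. The constraints in $I$ have zero slack. By (5), the remaining $b_i$ are still independent, with densities at most $1/\delta_j$. The probability that at least $k_j$ of their slacks lie in $(0,\delta_j^2]$ is at most

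$$(M\delta_j)^{k_j}\le L^{(1-12^j)k_j}\le L^{-8^jk_j}\le L^{-k_{j-1}}.$$

Summing over $\mathcal F_j$ proves the lemma. ∎

We can now prove the main results.

**Theorem 5.1.** Let $\theta$ be Gaussian with covariance at least $\sigma^2I$. Algorithm 4.1 takes at most

$$\Big(\frac{\kappa\Gamma}{\sigma\varepsilon}\Big)^{O\left(8^{\sqrt{\log_2n}}\right)}$$

steps. The probability that $\theta$ is $\kappa$-stable and the algorithm fails to output a strict local minimizer of (FP) is at most $\varepsilon$.

*Proof.* The number of steps is at most $\Gamma^{O(1)}T_1\cdots T_J\le\Gamma^{O(1)}L^{2\cdot12^J}$. By minimality, $J\le2+\sqrt{2+2\log_8n}$. Since $\sqrt{2/3}\,\log_212<3$, we get $12^J=O(8^{\sqrt{\log_2n}})$. This proves the first claim.

For the second, fix a good $\bar\theta$. Suppose that $\mathcal E$ holds, that $\theta$ avoids the null set of Lemma 2.1, and that none of the exceptional events of Lemmas 5.2–5.4 occurs. Let $w$ be either member of $W$, and put $I=I_b(w)$. Since $w$ is basic, $w=z_I(\theta)$.

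For $1\le j\le J$ we have $\|w-\tilde z_j\|\le\delta_{j-1}^3$ and $\|b-\tilde b_j\|_\infty\le\delta_j^{1/2}\le\delta_{j-1}^3$. Hence

$$\|(b-Gw)-(\tilde b_j-G\tilde z_j)\|_\infty\le(\kappa+1)\delta_{j-1}^3\le\delta_{j-1}^2/2 .$$

So every constraint active at $w$ belongs to $\mathcal A_j$, and every other member of $\mathcal A_j$ has slack in $(0,\delta_{j-1}^2]$ at $w$. That is,

$$I\subset \mathcal A_j,\qquad |\mathcal A_j\setminus I|\le\nu_{j-1}(w). \tag{8}$$

Lemma 5.3 gives $\nu_0(w)<k_0$. If $1\le j\le J-1$ and $\nu_{j-1}(w)<k_{j-1}$, then (8) gives $I\in\mathcal F_j$, and Lemma 5.4 gives $\nu_j(w)<k_j$. By induction, $\nu_{J-1}(w)<k_{J-1}=1$. Now (8) with $j=J$ yields $I=\mathcal A_J$.

Both members of $W$ are thus basic points with active set $\mathcal A_J$, so they coincide. By Lemma 2.1, the output is a strict local minimizer.

Finally, stability of $\theta$ implies on $\mathcal E$ that $\bar\theta$ is good. Adding (4) to the bounds of Lemmas 5.2–5.4, averaged over good $\bar\theta$, shows that the probability in the theorem is $\lesssim1/L$. This is at most $\varepsilon$ when $C_0$ is large enough. ∎

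**Theorem 5.2.** There is a randomized algorithm which, given a $\sigma$-perturbed instance of (QBP) and the numbers $\sigma$, $\beta\ge1$ and $\varepsilon\in(0,1)$, takes at most

$$\Big(\frac{\beta N}{\sigma\varepsilon}\Big)^{O\left(8^{\sqrt{\log_2 n}}\right)}$$

steps. Over the perturbation and the algorithm's draws, the probability that the instance is $\beta$-regular and the algorithm fails to output a strict local optimum of it is at most $\varepsilon$.

*Proof.* If some matrix has norm greater than $\beta$, the instance is never $\beta$-regular. Otherwise use Theorem 2.1 and condition as in its part (i). Then apply Theorem 5.1 with $\sigma/(2\beta)$ and $\varepsilon/2$ in place of $\sigma$ and $\varepsilon$. ∎

**Corollary 5.1.** Consider minimizing $\frac12x^TCx+c_1^Tx$ over $P=\{x:A_1x\le b_1\}$, where $C$ is any symmetric matrix and $c_1,b_1$ are $\sigma$-perturbed. Theorem 5.2 holds for this problem with regularity replaced by the following conditions: the data and all points of $P$ have norm at most $\beta$, and some $x^\circ\in P$ has all slacks at least $1/\beta$.

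*Proof.* Loosening every constraint by $1/\beta$ gives a subset of $x^\circ+2(P-x^\circ)$. The problem is therefore a $3\beta$-regular instance of (QBP) with $m=q=0$. ∎

**Remark 5.1.** If $Q=0$ and $S=0$, one may perturb $c_2$ instead of $d$, so that the follower may have many solutions. In Case 1 of Theorem 2.1, take $x(z)=z$ and $c=(c_1,c_2)$, and let restoration project $y$ onto the follower's solution set. Then (S2) is trivial, and (S3) follows from (c) and (2). Theorem 5.2 holds with $n+m$ in place of $n$.

## 6. Conclusions

For well-conditioned quadratic bilevel programs without coupling constraints, inverse-polynomial noise in the linear data allows an exact local optimum to be found, with high probability, in $N^{n^{o(1)}}$ steps. The leader's objective need not be convex. On the same class, local optimization without noise is NP-hard, and global optimization remains hard under sufficiently small inverse-polynomial noise. Theorem 5.1 applies more generally to any union of faces that satisfies (S1)–(S3).

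The result has limits. The bound is asymptotic, its constants are far too large for computation, and it counts operations on real numbers. Coupling constraints are covered only when (S1)–(S3) can be verified for them. For unbounded $n$ we have not obtained a polynomial or quasi-polynomial bound. The loss comes from the relation $\delta_j=\delta_{j-1}^{12}$ between successive scales, and we do not know whether it can be avoided.

## References

1. J. Han, G. Liu, S. Wang. A new descent algorithm for solving quadratic bilevel programming problems. *Acta Mathematicae Applicatae Sinica*, 2000, 16: 235–244
2. L. Vicente, G. Savard, J. Júdice. Descent approaches for quadratic bilevel programming. *Journal of Optimization Theory and Applications*, 1994, 81: 379–399
3. O.A. Prokopyev, T.K. Ralphs. On the complexity of finding locally optimal solutions in bilevel linear optimization. *Operations Research*, doi:10.1287/opre.2024.1411
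4. A.A. Ahmadi, J. Zhang. On the complexity of finding a local minimizer of a quadratic function over a polytope. *Mathematical Programming*, 2022, 195: 783–792
5. N. Sugishita, M. Carvalho. Complexity of bilevel linear and bilevel pricing problems with a single upper-level variable. arXiv:2510.21126
6. S. Scholtes, M. Stöhr. How stringent is the linear independence assumption for mathematical programs with complementarity constraints? *Mathematics of Operations Research*, 2001, 26: 851–863
7. D.A. Spielman, S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 2004, 51: 385–463
8. M. Etscheid, H. Röglin. Smoothed analysis of local search for the maximum-cut problem. *ACM Transactions on Algorithms*, 2017, 13(2)
9. O. Angel, S. Bubeck, Y. Peres, F. Wei. Local max-cut in smoothed polynomial time. *Proceedings of STOC*, 2017
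10. K. Mulmuley, U.V. Vazirani, V.V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 1987, 7: 105–113
11. R. Beier, B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing*, 2006, 35: 855–881
12. L. Devroye, G. Lugosi, G. Neu. Prediction by random-walk perturbation. *Proceedings of COLT*, 2013
13. C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Generalization in adaptive data analysis and holdout reuse. *Advances in Neural Information Processing Systems*, 2015
14. A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, Chichester, 1986
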